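# Identification of measures by ReLU neurons: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the expected responses of ReLU neurons determine a probability measure with finite first moment, which is the main theorem of Śmieja, Struski, Tabor, Zieliński and Spurek. The idea is to average the neurons over a ball of parameters and to differentiate the result in one scalar variable. This produces the measure itself, blurred by an arbitrarily small noise. The argument uses only the power rule, Fubini's theorem and dominated convergence. In contrast to the usual proofs, it needs neither characteristic functions nor the Cramér–Wold theorem.

## 1 Introduction

An incomplete data point can be passed to a neural network as a probability measure, to which each neuron of the first layer responds with its mean activation. Śmieja et al. [1] proposed this mechanism and justified it by an identification theorem [1, Theorem 4.1]: two probability measures with finite first moments, to which every ReLU neuron gives the same response, are equal.

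In this paper, we prove that theorem from first principles. A suitable average of ReLU neurons equals $(\|x-a\|^2+s)^{1/2}$ up to a constant (Section 3). Each differentiation in $s$ lowers the exponent by one, so after a few steps we obtain an integrable bump with center $a$ and width $\sqrt s$. Letting the width tend to zero recovers the measure (Section 4).

The advantage of this route is that it rests on no other uniqueness theorem. The usual proofs first recover the one-dimensional projections of the measure. They leave the multidimensional part of the problem to Fourier uniqueness, or to its consequence, the Cramér–Wold theorem [2]. Here both stages disappear, and no integral has to be evaluated (see Section 5 for a comparison).

## 2 Related work

The statement is older than its use in neural networks. In convex geometry it says that a measure is determined by its lift zonoid, a result of Hardin [3] and of Koshevoy and Mosler [4]. The shortest derivation we know recovers the law of each projection $w^Tx$ by varying the bias and then applies the Cramér–Wold theorem, see e.g. [5, Section 1]. The authors of [1] follow the same plan, with tent functions in the first stage and characteristic functions in the second.

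The Cramér–Wold theorem can also be proved without Fourier transforms. Walther [6] did so using Gaussians. Lyons and Zumbrun [7] average half-spaces to obtain the distance function $\|x-a\|$, and then recover the measure with a power of the Laplacian in $a$. Their paper is the closest to ours, and the plan of averaging to a distance and then differentiating is theirs. Our change is to measure the distance from a point at height $\sqrt s$ above the data space, and to differentiate in $s$. This removes the singularity at $x=a$, Green's identity, and the distinction between odd and even dimensions.

The separate ingredients are classical. Identity (2) below is the formula for the mean width of a segment. It is used in [8, proof of Theorem 2] to recover $\int\|x\|\,d\mu$, and averages of ReLU neurons are used to build radial functions in [9]. Differentiating a radial function with respect to the squared radius is familiar from Micchelli's work on multiquadrics [10]. Rubin [11] inverts Riesz potentials and Radon transforms with approximate identities built from powers of $1+\|x\|^2$. Our final limit is the standard one, which also ends the textbook proof of Fourier uniqueness. We claim only the combination of these steps, which we have not seen elsewhere.

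## 3 Averaging of neurons

In this section, we fix the notation and derive the only formula we need.

**Response to a measure.** All measures are Borel measures on $\mathbb R^D$, the norm is Euclidean, and $y_+=\max(y,0)$. For $w\in\mathbb R^D$ and $b\in\mathbb R$, we write, as in [1],
$$
\mathrm{ReLU}_{w,b}(\mu)=\int (w^Tx+b)_+\,d\mu(x).
$$
These numbers are finite when $\mu$ is a probability measure such that
$$
\int\|x\|\,d\mu(x)<\infty. \tag{1}
$$

**Average response.** Let $B$ be the unit ball of $\mathbb R^{D+1}$. There is a constant $c>0$ such that
$$
\int_B (u^Tv)_+\,du=c\,\|v\|\qquad\text{for all } v\in\mathbb R^{D+1}. \tag{2}
$$
Indeed, as a function of $v$, the left side is rotation invariant, positively homogeneous of degree one, and positive for $v\ne0$.

Given $a\in\mathbb R^D$ and $s>0$, put $v=(x-a,\sqrt s)$ and write $u=(w,t)$. Then $u^Tv=w^Tx+(t\sqrt s-w^Ta)$, so the integrand in (2) is a ReLU neuron evaluated at $x$. Integrating (2) with respect to $\mu$ and exchanging the two integrals, whose integrand is nonnegative, we get
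$$
c\int\big(\|x-a\|^2+s\big)^{1/2}\,d\mu(x)=\int_B \mathrm{ReLU}_{w,\;t\sqrt s-w^Ta}(\mu)\,dw\,dt. \tag{3}
$$

## 4 Theoretical analysis

Does the average (3) still determine $\mu$? We show that it does, which gives the theorem of [1] under its original assumptions.

**Theorem 4.1.** *Let $\mu$ and $\nu$ be probability measures on $\mathbb R^D$ that satisfy (1). If $\mathrm{ReLU}_{w,b}(\mu)=\mathrm{ReLU}_{w,b}(\nu)$ for all $w\in\mathbb R^D$ and $b\in\mathbb R$, then $\mu=\nu$.*

*Proof.* Put $\sigma=\mu-\nu$. By (3), whose left side is finite by (1),
$$
\int\big(\|x-a\|^2+s\big)^{1/2}\,d\sigma(x)=0\qquad\text{for all } a\in\mathbb R^D,\ s>0. \tag{4}
$$

For $k\ge1$, the $k$-th derivative of the integrand in $s$ is a nonzero constant times $(\|x-a\|^2+s)^{1/2-k}$. This power is at most $s^{1/2-k}$ for every $x$, so we may differentiate under the integral sign. Doing so $D+1$ times gives
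$$
\int\big(\|x-a\|^2+s\big)^{-D-1/2}\,d\sigma(x)=0. \tag{5}
$$

The function $K(z)=(1+\|z\|^2)^{-D-1/2}$ is positive, and it is integrable on $\mathbb R^D$ because $2D+1>D$. Let $f$ be bounded and continuous. Multiply (5) by $s^{(D+1)/2}f(a)$ and integrate over $a$. Fubini's theorem and the substitution $a=x+\sqrt s\,z$ give
$$
\iint f(x+\sqrt s\,z)\,K(z)\,dz\,d\sigma(x)=0.
$$
The integrand is dominated by $\|f\|_\infty K(z)$, which justifies the use of Fubini's theorem and allows us to let $s\to0$. We obtain $\int K\,dz\cdot\int f\,d\sigma=0$. Thus $\int f\,d\mu=\int f\,d\nu$ for every bounded continuous $f$, that is, $\mu=\nu$. ∎

For completeness, the last implication follows by taking $f(x)=(1-n\operatorname{dist}(x,C))_+$ and letting $n\to\infty$. This shows that $\mu$ and $\nu$ agree on every closed set $C$, and hence on all Borel sets.

The proof also tells us how to reconstruct the measure. Let $X\sim\mu$, and let $Z$ be independent of $X$ with density proportional to $K$. The $(D+1)$-st derivative of (3) in $s$, normalized as a function of $a$, is the density of $X+\sqrt s\,Z$.

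With small changes, the same argument proves the Cramér–Wold theorem itself (Appendix A) and covers power activations (Appendix B).

## 5 Comparison with known proofs

**Proofs through projections.** The right derivative of $\mathrm{ReLU}_{w,b}(\mu)$ in $b$ is $\mu\{x:w^Tx+b\ge0\}$, and integration in $b$ reverses this. The hypothesis of Theorem 4.1 therefore says exactly that $\mu$ and $\nu$ agree on half-spaces. In other words, the theorem is a reformulation of the Cramér–Wold theorem for measures satisfying (1). A derivation that quotes that theorem, or Fourier uniqueness, leaves the main difficulty inside the quotation. Written out in the textbook way, it has five steps:

1. recover the distribution function of $w^Tx$, or the integrals of tent functions of $w^Tx$;
2. pass from these to the integral of $\exp(iw^Tx)$;
3. compute the Fourier transform of the Gaussian;
4. integrate over $w$ to express the Gaussian smoothing of the measure;
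5. let the smoothing vanish.

Our proof keeps the integration over parameters and the final limit. In place of steps 1–3 it has the symmetry observation (2) and the power rule.

**Proofs without Fourier transforms.** One can instead follow step 1 by the argument of [6] or [7]. The first takes a page and a half of calculations, as reported in [7]. The second constructs Crofton's invariant measure on half-spaces, reduces to odd dimensions, and applies Green's identity repeatedly, ending with the fundamental solution of the Laplacian. None of this is needed above, because (5) already has a smooth, positive and integrable kernel in every dimension.

## 6 Conclusion

We proved that ReLU responses identify every probability measure with finite first moment, in three steps: average the neurons, differentiate in one scalar variable, and let that variable tend to zero. The only property of ReLU that matters is that its average over a ball is a nonzero multiple of the norm.

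## A Measures without moments

In this section, we remove condition (1) by subtracting $\|x\|$ from the kernel, a device taken from [7].

**Theorem A.1 (Cramér and Wold [2]).** *Two probability measures $\mu,\nu$ on $\mathbb R^D$ that agree on all closed half-spaces are equal.*

*Proof.* Put $\sigma=\mu-\nu$. The function
$$
g_{w,b}(x)=(w^Tx+b)_+-(w^Tx)_+=\int_0^b \mathbf 1\{w^Tx+r\ge0\}\,dr
$$
satisfies $|g_{w,b}|\le|b|$, and $\int g_{w,b}\,d\sigma=0$ by Fubini's theorem. Take $b=t\sqrt s-w^Ta$ and integrate over $(w,t)\in B$, where $|b|\le\sqrt s+\|a\|$. Applying (2) to $v=(x-a,\sqrt s)$ and to $v=(x,0)$, we get
$$
\int\Big[\big(\|x-a\|^2+s\big)^{1/2}-\|x\|\Big]\,d\sigma(x)=0.
$$
The integrand is bounded in $x$ and has the same derivatives in $s$ as the integrand of (4). Hence (5) holds. The rest of the proof of Theorem 4.1 uses no moments and applies unchanged. ∎

## B Power activations

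The method also applies to other homogeneous activations. For $|y|^p$, the following result is due to Hardin [3, Theorem 1.1].

**Theorem B.1.** *Suppose that $p>0$ is not an even integer, and let $\phi(y)=(y_+)^p$ or $\phi(y)=|y|^p$. A probability measure $\mu$ on $\mathbb R^D$ with finite $p$-th moment is determined, among such measures, by the numbers $\int\phi(w^Tx+b)\,d\mu(x)$ for $w\in\mathbb R^D$ and $b\in\mathbb R$.*

*Proof.* By symmetry and homogeneity, $\int_B\phi(u^Tv)\,du$ is a positive multiple of $\|v\|^p$. Hence the difference $\sigma$ of two measures with the same responses satisfies (4) with exponent $p/2$.

The $k$-th derivative of the integrand in $s$ is
$$
\tfrac p2\big(\tfrac p2-1\big)\cdots\big(\tfrac p2-k+1\big)\,\big(\|x-a\|^2+s\big)^{p/2-k}.
$$
Its coefficient is nonzero because $p/2$ is not an integer. For fixed $a$ and for $s$ in a compact subset of $(0,\infty)$, the derivative is bounded by a constant times $1+\|x\|^p$, so we may differentiate under the integral sign.

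Choose $k$ with $2k-p>D$. We conclude as in Theorem 4.1, using the kernel $K(z)=(1+\|z\|^2)^{p/2-k}$ and the multiplier $s^{k-(p+D)/2}f(a)$. ∎
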